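# Adversarial Robustness and Optimal Transport from Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhagoji, Cullina and Mittal showed that the smallest $0$–$1$ loss achievable against a test-time adversary is determined by a transport cost between the two classes, and that some classifier achieves it. The proofs we know of rest on Kantorovich duality, Strassen's theorem or another strong duality theorem. In this paper, we give a short proof that assumes no duality theorem. When the adversary has finitely many outputs, we let it minimize the Euclidean distance between the two perturbed distributions. The sign of their difference is then an optimal classifier, and their overlap gives an optimal coupling. A limiting argument yields the full theorem, for upper hemicontinuous, closed-valued neighborhoods on Polish spaces, with a Borel optimal classifier. The deepest result used is Prokhorov's theorem.

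## 1 Introduction

Machine learning classifiers can be fooled by small changes to their inputs at test time [17]. Defenses such as adversarial training [13] reduce the damage, and judging them requires knowing the best loss that any classifier could reach. For two classes, Bhagoji, Cullina and Mittal [2, Theorem 1] determined this loss exactly. It is half the largest probability with which examples of opposite labels can be paired so that the adversary can make them identical.

One inequality is immediate, since a classifier errs on at least one member of each such pair. The work lies in finding a classifier and a pairing that meet. The original proof starts from the Kantorovich duality theorem and builds potentials along alternating paths in a cyclically monotone set. Pydi and Jog [14] gave a simpler proof for metric balls using duality for $0$–$1$ costs, that is, Strassen's theorem [16]. In both, the central optimality statement is imported from transport theory. This leaves a natural question: *can the optimal classifier and the optimal pairing be constructed directly?*

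In this paper, we obtain both from a least-squares problem. If the adversary has finitely many outputs, a one-line perturbation of the minimizer proves the theorem. In general, we let the learner see only the answers to $n$ binary tests, solve that finite problem, and let $n$ grow.

**What makes this proof simpler?** It replaces the duality theorem by the expansion of a square. It uses no separation or minimax theorem, no linear programming duality and no matching or flow theorem, even in the finite case. Potentials and cyclical monotonicity do not appear. The classifier is built on the adversary's output space as a $\limsup$ of Borel functions, so it need not be recovered from a dual solution and its measurability is automatic.

**Contributions:** We give i) a least-squares proof for adversaries with finitely many outputs, ii) a limiting argument that proves Theorem 1 of [2] under its original hypotheses, including attainment, and iii) the observation that the same proof covers norm balls in separable Banach spaces, where those hypotheses can fail.

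## 2 Preliminaries and Notation

We work in the model of [2], with the notation of Table 1.

| Symbol | Usage |
|---|---|
| $\mathcal X,\ \tilde{\mathcal X}$ | Polish spaces of natural and perturbed examples |
| $N(x)\subseteq\tilde{\mathcal X}$ | Nonempty set of perturbations allowed at $x$ |
| $\mu,\ \nu$ | Borel distributions on $\mathcal X$ of the classes $1$ and $-1$ |
| $P$ | Labeled distribution giving each class probability $1/2$ |

*Table 1: Notation.*

The function $N$ is *upper hemicontinuous* if $\{x:N(x)\subseteq V\}$ is open for every open $V\subseteq\tilde{\mathcal X}$. We write $N(U)=\bigcup_{x\in U}N(x)$.

A classifier $h:\tilde{\mathcal X}\to\{-1,1\}$ has one *error set* for each class:

$$A(N,h)=\{x:-1\in h(N(x))\},\qquad B(N,h)=\{x:1\in h(N(x))\}.$$

Its adversarial loss is

$$L(N,h,P)=\tfrac12\,\mu(A(N,h))+\tfrac12\,\nu(B(N,h)).$$

The measure of a non-Borel set means the infimum of the measures of its Borel supersets. This defines $L$ for every $h$ and agrees with the expected worst-case loss of [2] whenever that expectation exists (see Appendix A).

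## 3 Adversarial Robustness from Couplings

**Section Roadmap:** We recall two facts about weak convergence, record the easy inequality between transport and classification, and state the theorem. Sections 4 and 5 contain its proof.

### 3.1 Basic facts about couplings

Let $\Pi(\mu,\nu)$ be the set of distributions on $\mathcal X\times\mathcal X$ with marginals $\mu$ and $\nu$.

**Compactness.** Every sequence in $\Pi(\mu,\nu)$ has a subsequence converging weakly to a member of $\Pi(\mu,\nu)$. Indeed, fixed marginals on a Polish space make the sequence tight, Prokhorov's theorem applies, and marginals pass to weak limits [3, Theorems 1.3 and 5.1].

**Closed sets.** If $\pi_n\to\pi$ weakly and $F$ is closed, then $\limsup_n\pi_n(F)\le\pi(F)$ [3, Theorem 2.1].

### 3.2 The adversarial cost

The pairs that the adversary can make identical form the set

$$R_N=\{(x,x'):N(x)\cap N(x')\neq\varnothing\},$$

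which is closed under the hypotheses below (Lemma 2). The transport cost of [2] charges $1$ for every other pair:

$$(C_N\circ C_N^\top)(\mu,\nu)=1-\sup_{\pi\in\Pi(\mu,\nu)}\pi(R_N).\tag{1}$$

A point of $N(x)\cap N(x')$ receives one of the two labels. Hence, as observed in [2],

$$\mathbf 1_{R_N}(x,x')\le \mathbf 1_{A(N,h)}(x)+\mathbf 1_{B(N,h)}(x').\tag{2}$$

Replacing the error sets by arbitrary Borel supersets and integrating gives

$$\pi(R_N)\le 2L(N,h,P)\qquad\text{for all } h \text{ and all }\pi\in\Pi(\mu,\nu).\tag{3}$$

**Theorem 1** (Bhagoji, Cullina and Mittal). *Suppose that $\mathcal X$ and $\tilde{\mathcal X}$ are Polish and that $N$ is upper hemicontinuous with nonempty closed values. Then for all $\mu$ and $\nu$,*

$$(C_N\circ C_N^\top)(\mu,\nu)=1-2\inf_h L(N,h,P),$$

*where the infimum is over measurable $h:\tilde{\mathcal X}\to\{-1,1\}$. The infimum is attained by a Borel classifier.*

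By (1) and (3), it suffices to find one Borel $h$ and one coupling $\pi$ with $2L(N,h,P)\le\pi(R_N)$.

## 4 Finite output spaces: Least squares

**Lemma 1.** *Let $S$ be finite, and let $M$ assign a nonempty subset of $S$ to each $x\in\mathcal X$, with every set $\{x:M(x)=T\}$ Borel. Then there are $g:S\to\{-1,1\}$ and $\pi\in\Pi(\mu,\nu)$ such that $2L(M,g,P)\le\pi(R_M)$.*

*Proof.* An *attack* $a$ consists of a probability vector $a_T$ on each nonempty $T\subseteq S$. Given attacks $a$ and $a'$, draw $X\sim\mu$ and then $Z\sim a_{M(X)}$. Likewise draw $X'\sim\nu$ and then $Z'\sim a'_{M(X')}$. Let $p$ and $q$ be the laws of $Z$ and $Z'$, and put $w=p-q$. Choose the two attacks to minimize

$$\sum_{s\in S}w(s)^2,$$

a continuous function on a finite product of simplices. We claim that, almost surely,

$$w(Z)=\min_{s\in M(X)}w(s),\qquad w(Z')=\max_{s\in M(X')}w(s).\tag{4}$$

If the first equality fails, there are $T$ and $s,t\in T$ with $\Pr[M(X)=T,\,Z=s]>0$ and $w(t)<w(s)$. By changing $a_T$ we can move a small mass $\varepsilon>0$ from $p(s)$ to $p(t)$. The objective changes by

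$$2\varepsilon\,(w(t)-w(s))+2\varepsilon^2,$$

which is negative for small $\varepsilon$, a contradiction. Exchanging the classes gives the second equality.

*The classifier.* Let $g=1$ where $w>0$, and $g=-1$ elsewhere. By (4), up to null events, $X\in A(M,g)$ exactly when $w(Z)\le0$, and $X'\in B(M,g)$ exactly when $w(Z')>0$. Therefore

$$2L(M,g,P)=\sum_{w(s)\le0}p(s)+\sum_{w(s)>0}q(s)=\sum_s\min\{p(s),q(s)\}.$$

*The coupling.* Couple $Z$ and $Z'$ by putting mass $\min\{p(s),q(s)\}$ on each $(s,s)$ and pairing the remaining mass arbitrarily. Given $(Z,Z')=(s,s')$, draw $X$ and $X'$ independently from the conditional laws of $X$ given $Z=s$ and of $X'$ given $Z'=s'$. This preserves the laws of $(X,Z)$ and $(X',Z')$, so the law $\pi$ of $(X,X')$ lies in $\Pi(\mu,\nu)$. When $Z=Z'$, their common value lies almost surely in $M(X)\cap M(X')$. Thus $\pi(R_M)\ge\sum_s\min\{p(s),q(s)\}$. ∎

## 5 Polish spaces: Passing to the limit

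The topological hypotheses on $N$ are used only in the next lemma. It says that countably many binary tests separate all pairs outside $R_N$.

**Lemma 2.** *Under the hypotheses of Theorem 1, there are open sets $U_k,U_k'\subseteq\mathcal X$ and Borel functions $t_k:\tilde{\mathcal X}\to\{-1,1\}$, for $k\ge1$, such that $t_k=1$ on $N(U_k)$, $t_k=-1$ on $N(U'_k)$, and*

$$\mathcal X^2\setminus R_N=\bigcup_k\,(U_k\times U_k').$$

*Proof.* Let $d$ metrize $\tilde{\mathcal X}$ and fix $(x,x')\notin R_N$. The sets $N(x)$ and $N(x')$ are nonempty, closed and disjoint. So the continuous function $\delta(z)=d(z,N(x'))-d(z,N(x))$ is positive on $N(x)$ and negative on $N(x')$. By upper hemicontinuity,

$$U=\{u:\delta>0\text{ on }N(u)\},\qquad U'=\{u:\delta<0\text{ on }N(u)\}$$

are open. Their product contains $(x,x')$ and misses $R_N$. Take $t=1$ where $\delta>0$, and $t=-1$ elsewhere. Since $\mathcal X^2$ is second countable, countably many of these products cover $\mathcal X^2\setminus R_N$. If the list is finite, pad it with empty sets and constant tests. ∎

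*Proof of Theorem 1.* Write $R=R_N$.

**Finite problems.** Let $\varphi_n=(t_1,\dots,t_n)$, and let $M_n(x)$ be the set of $s\in\{-1,1\}^n$ such that, for every $k\le n$,

$$s_k=1\ \text{ if }x\in U_k,\qquad s_k=-1\ \text{ if }x\in U_k'.$$

The map $M_n$ is Borel, and $M_n(x)$ contains the nonempty set $\varphi_n(N(x))$. Two of these subcubes are disjoint exactly when they fix some coordinate to opposite values. Hence

$$R_n:=R_{M_n}=\mathcal X^2\setminus\bigcup_{k\le n}\big[(U_k\times U_k')\cup(U_k'\times U_k)\big].$$

The sets $R_n$ are closed, and they decrease to $R$ by Lemma 2 and the symmetry of $R$.

Lemma 1 gives a classifier $g_n$ on $\{-1,1\}^n$ and a coupling $\pi_n$. The error sets $A_n=A(M_n,g_n)$ and $B_n=B(M_n,g_n)$ are Borel, and $\mu(A_n)+\nu(B_n)\le\pi_n(R_n)$.

**The coupling.** Restrict $n$ to a subsequence along which $\pi_n$ converges weakly to some $\pi\in\Pi(\mu,\nu)$. For every fixed $m$,

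$$\limsup_n\,[\mu(A_n)+\nu(B_n)]\le\limsup_n\pi_n(R_m)\le\pi(R_m).$$

Letting $m\to\infty$ gives

$$\limsup_n\,[\mu(A_n)+\nu(B_n)]\le\pi(R).\tag{5}$$

**The classifier.** The functions $\mathbf 1_{A_n}(x)+\mathbf 1_{B_n}(x')-\mathbf 1_R(x,x')$ are nonnegative, by (2) applied to $M_n$ and the inclusion $R\subseteq R_n$. By (5), they tend to $0$ in $L^1(\pi)$. Restrict $n$ to a further subsequence along which they tend to $0$ $\pi$-almost everywhere. Along it, define the Borel classifier and Borel sets

$$h=\limsup_n\,(g_n\circ\varphi_n),\qquad A^*=\liminf_n A_n,\qquad B^*=\limsup_n B_n.$$

Let $z\in N(x)$, so that $\varphi_n(z)\in M_n(x)$ for all $n$. If $h(z)=-1$, then $g_n(\varphi_n(z))=-1$ for all large $n$, so $x\in A^*$. If $h(z)=1$, then $g_n(\varphi_n(z))=1$ infinitely often, so $x\in B^*$. Thus $A(N,h)\subseteq A^*$ and $B(N,h)\subseteq B^*$.

Finally, for $\pi$-almost every $(x,x')$,

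$$\mathbf 1_{A^*}(x)+\mathbf 1_{B^*}(x')\le\limsup_n\,[\mathbf 1_{A_n}(x)+\mathbf 1_{B_n}(x')]=\mathbf 1_R(x,x').$$

Integrating gives

$$2L(N,h,P)\le\mu(A^*)+\nu(B^*)\le\pi(R).\tag{6}$$

By (3), equality holds and both $h$ and $\pi$ are optimal. ∎

### 5.1 Special cases

**Finite spaces:** Lemma 1 and (3) already prove the theorem here. As noted in [2], this case amounts to the König–Egerváry theorem, which our argument does not assume.

**Norm balls in infinite dimension:** Let $\mathcal X=\tilde{\mathcal X}$ be a separable Banach space, and let $N(x)$ be the closed ball of radius $\beta>0$ about $x$. This $N$ need not be upper hemicontinuous. In $\ell_2$, the closed set $\{(\beta+1/k)e_k:k\ge1\}$ misses $N(0)$ but meets every $N(e_k/k)$.

The conclusion of Lemma 2 still holds. If $(x,x')\notin R_N$, then $r=\|x-x'\|/2>\beta$. Let $U$ and $U'$ be the open balls of radius $r-\beta$ about $x$ and $x'$, and let $t=1$ exactly on the open ball of radius $r$ about $x$. Then pass to a countable subcover as before. The rest of the proof is unchanged, so the transport formula holds and a Borel optimal classifier exists.

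## 6 Related work and Concluding Remarks

Theorem 1 is due to [2], and several ingredients of our proof have precedents. Our contribution is their combination into a direct proof, which we have not seen elsewhere.

**Proofs of the transport formula:** Bhagoji et al. [2] invoke Villani's duality theorem [18, Theorem 5.10] and then analyze four recursively defined families of sets. We take from them inequality (2) and the device of joining two attacks through a total variation coupling. Lemma 2 refines their proof that the cost is lower semicontinuous by retaining the separating sets.

The simplest earlier proof we know is that of Pydi and Jog [14] for metric balls, extended to unequal priors in [15]. Dohmatob [5] uses Strassen's theorem in a similar way. These arguments are short once that theorem is granted, but it already contains the min–max equality. Even short proofs of transport duality, such as that of Edwards [6], use the Hahn–Banach theorem. To reach Theorem 1 from there, one must still prove attainment and turn the dual solution into a measurable classifier on $\tilde{\mathcal X}$. In contrast, Sections 4 and 5 contain the equality, the attainment and the classifier.

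**Closest pairs and least squares:** Huber and Strassen [10] showed that a robust test can be obtained from a least favorable pair of distributions. Lemma 1 follows that idea. It is also an instance of Fujishige's principle that the signs of a minimum-norm base identify a minimizer of a submodular function [8], although the proof needs none of that theory. Korman, McCann and Seis [12] derive linear programming duality by quadratic penalization. Chan [4] studies strictly convex minimization over closed bipartite relations on Polish spaces, with Kellerer's duality theorem as an input.

**Existence of optimal classifiers:** Awasthi, Frank and Mohri [1] use upper and lower limits of minimizing sequences of sets. García Trillos, Jacobs and Kim [9] obtain Borel classifiers as limits of solutions to approximating problems, in spaces whose bounded sets are precompact. Frank and Niles-Weed [7] use Fenchel–Rockafellar duality and complementary slackness for surrogate losses on $\mathbb R^d$. Our last step draws on these ideas of limiting classifiers and vanishing slack.

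### 6.1 Concluding remarks

The proof works because one attack does two jobs. By (4), the least-squares attack is a best response to the classifier it defines, and that classifier is the ordinary Bayes rule for the attacked distributions. Both the sign rule and the $\limsup$ rely on there being two labels. It would be interesting to find an equally direct argument for more classes, where randomized classifiers can be necessary.

## Appendix A: Agreement of definitions

This appendix checks two points that [2] treats as part of the setup. Neither is used in the proof of Theorem 1.

The graph $G=\{(x,z):z\in N(x)\}$ is closed. Indeed, if $z\notin N(x)$, choose a closed neighborhood $D$ of $z$ that misses $N(x)$. Then $\{u:N(u)\cap D=\varnothing\}\times D$ is a neighborhood of $(x,z)$ that misses $G$.

**The loss is an expectation.** For Borel $h$, the error sets are projections of the Borel sets $G\cap(\mathcal X\times h^{-1}(\mp1))$. Such projections are measurable for the completion of every Borel probability measure [11, Theorem 21.10]. Hence $L(N,h,P)=\mathbb E_{(x,y)\sim P}\max_{z\in N(x)}\mathbf 1[h(z)\ne y]$.

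**The two forms of the composed cost.** Formula (1) is the form used in the proof in [2]. That paper also writes the cost as $\inf_Q\,[C_N(\mu,Q)+C_N(\nu,Q)]$, where $Q$ ranges over distributions on $\tilde{\mathcal X}$ and $C_N(\mu,Q)=\inf_{\gamma\in\Pi(\mu,Q)}\gamma(G^c)$. We show that this also equals $1-\pi(R)$, with $h,\pi,A^*,B^*$ as in (6).

For any $Q$, $\gamma\in\Pi(\mu,Q)$ and $\gamma'\in\Pi(\nu,Q)$,

$$Q(h=-1)\le\mu(A^*)+\gamma(G^c),\qquad Q(h=1)\le\nu(B^*)+\gamma'(G^c).$$

Adding these and using (6) gives $\gamma(G^c)+\gamma'(G^c)\ge1-\pi(R)$.

For the converse, we use the Jankov–von Neumann theorem [11, Theorem 18.1]: a Borel subset of a product of two Polish spaces whose sections over the first are all nonempty has a universally measurable selector. Use it to select $z(x,x')\in N(x)$, with $z(x,x')\in N(x')$ as well whenever $(x,x')\in R$. If $Q$ is the law of $z(X,X')$ under $\pi$, then $C_N(\mu,Q)=0$ and $C_N(\nu,Q)\le1-\pi(R)$. ∎
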